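# Optimal Preconditioners for Multilevel Block Toeplitz Systems Generated by Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-level Toeplitz systems $T_n[F]x=b$ with $k$-by-$k$ blocks on a box of $N$ grid points. The generating function is $F=P^*P$, where $P$ is any rectangular matrix polynomial of degree at most $m$ in each variable, and $\det F\not\equiv0$. Nothing is assumed about the set on which $F$ is singular. We construct preconditioners $C_n$ for which $\kappa(C_n^{-1}T_n[F])$ is bounded in terms of $d$, $k$ and $m$ alone, independently of $n$ and of the coefficients of $P$. For fixed $d,k,m$, every such system can therefore be solved to relative energy error $\epsilon$ in $O(N\log N\log(1/\epsilon))$ exact arithmetic operations. For any nonnegative matrix trigonometric polynomial $F$ with $\det F\not\equiv0$, we also determine $\lambda_{\min}(T_n[F])$ up to constants. On cubes, it has the order of a rational power of the side length.

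**Key words.** Multilevel block Toeplitz matrix, band matrix, generating function, preconditioned conjugate gradient method

**AMS subject classifications.** 65F08, 65F10, 15B05

## 1. Introduction.

This paper concerns positive definite Toeplitz systems with $d$ levels and $k$-by-$k$ blocks whose generating functions may be singular. For $d=k=1$, Chan [5] matched the finitely many even-order zeros of the generating function with those of a trigonometric polynomial. The resulting band preconditioner is spectrally equivalent to the given matrix, and it leads to an $O(n\log n)$ solver.

His argument has two parts: a comparison of generating functions and a fast band solver. The comparison extends to several levels; see Serra [13]. The band solver does not. On a cube of $N$ points with $d\ge2$, even nested dissection takes about $N^{3-3/d}$ operations. Thus in several levels the band systems are themselves the obstacle.

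Preconditioners from the usual trigonometric algebras do not remove this obstacle in general; see Noutsos, Serra Capizzano and Vassalos [12]. Positive results for particular classes are given by Hon et al. [9]. Multigrid methods are analyzed by Aricò and Donatelli [1] for scalar functions, and by Donatelli et al. [6] and Bolten et al. [4] for matrix functions. These analyses assume isolated singular points and choose the grid transfers accordingly.

We treat all generating functions $F=P^*P$ with $P$ a matrix polynomial and $\det F\not\equiv0$. These give exactly the matrices assembled, with zero values outside the box, from one positive semidefinite element matrix and having $\det F\not\equiv0$. Examples come from anisotropic diffusion, nearly incompressible elasticity, curl-curl operators with a small mass term, and multichannel convolution least squares. The function $F$ may be singular on curves, on surfaces, or on sets that have singularities of their own.

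We show that block Jacobi preconditioning in one redundant windowed Fourier system gives a bounded condition number for all such $F$. The system and the bound do not depend on the coefficients of $P$. We know of no earlier result of this generality.

The main difficulty is to cut a vector into local pieces without increasing its energy by more than a constant. For scalar differential operators, smooth cutoff functions do this, by an inequality of Hörmander [10]. For systems they fail, since a cutoff destroys constraints such as $\operatorname{div}u=0$. We replace cutoff functions by a bounded interpolation property, proved by induction on the number of levels.

The preconditioners are defined in §2. In §3 we prove the interpolation property with holomorphic parameters, and in §4 we show that interpolation gives a stable splitting in one level. The main theorem is proved in §5. The condition number of the unpreconditioned matrix is found in §6, and the cost of the method in §7. Dense matrices and the limitations of the results are discussed in §8.

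We first fix notation. Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle with normalized length. Let $n=(n_1,\dots,n_d)$ and $N=n_1\cdots n_d$. We identify a vector with entries $u_x\in\mathbb C^k$, $0\le x_i<n_i$, with the polynomial $u(z)=\sum u_xz^x$. The matrix $T_n[F]$ is defined by

$$u^*T_n[F]u=\int_{\mathbb T^d}u(z)^*F(z)u(z).\tag{1}$$

A matrix polynomial $P$ is *admissible* if it has $k$ columns, degree at most $m$ in each variable, and full column rank at some point. We take $m\ge1$. Its number of rows is immaterial. Indeed, $P(z)y=A(z^\alpha y)_\alpha$ for a constant matrix $A$, and replacing $A$ by $(A^*A)^{1/2}$ bounds the number of rows without changing $|P(z)y|$.

The word *bounded* and the signs $\lesssim$, $\asymp$ refer to constants depending only on $k$, $m$, the number of variables, and any parameter shown as a subscript. They never depend on $P$ or $n$. In particular, we may translate or rescale a variable, since this preserves admissibility.

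**Lemma 1.** *Let $G$ be a polynomial of degree at most $e$ with values in a Hilbert space. Let $\mu$ be normalized area on $|z-a|<R$, or normalized length on an arc $\{ae^{i\eta}:|\eta|\le R\}$ with $|a|=1$ and $R\le1$. Then*

$$|G(z)|\lesssim_e(1+|z-a|/R)^e\,\|G\|_{L^2(\mu)},\qquad z\in\mathbb C.$$

**Proof:** Choose $e+1$ sets of $\mu$-measure $\gtrsim_e1$ at mutual distances $\gtrsim_eR$. Each contains a point where $|G|\lesssim_e\|G\|_{L^2(\mu)}$. Apply Lagrange's formula at these points. $\Box$

Two further facts will be used repeatedly.

*Absorbing a variable.* Let $u=\sum_{j=1}^Jb_j(z)y_j$, where the $b_j$ are linearly independent scalar polynomials in one variable and the $y_j$ are functions of the other variables. Let $\mu$ be as in Lemma 1, or the measure on $\mathbb T$. Expanding the products $z^ib_j$ in an orthonormal basis gives

$$\int|Pu|^2\,d\mu(z)=|\tilde Py|^2,\qquad y=(y_1,\dots,y_J).\tag{2}$$

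Here $\tilde P$ is admissible in the other variables, with $kJ$ columns and the same $m$.

*Completeness.* Let $Q$ be a $k$-by-$k$ submatrix of $P$ with $\det Q\not\equiv0$. Then $(\det Q)u=(\operatorname{adj}Q)Qu$. Apply the maximum principle on small circles that avoid the zeros of $\det Q$. This shows that, for holomorphic $u_j$, locally uniform convergence of $Pu_j$ implies that of $u_j$. Hence the holomorphic $u$ on a polydisc with $Pu\in L^2$ form a Hilbert space, in which convergence implies locally uniform convergence. By (2), this remains true with additional polynomial variables of prescribed degrees.

## 2. Construction of the Preconditioners.

Fix a smooth function $\varphi\ge0$ that equals $1$ on $[-1,1]$ and is supported in $(-\frac32,\frac32)$. For positive integers $n$ and $q$, we define a family $\mathcal S(n,q)$ of spaces of scalar polynomials of degree less than $n$.

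If $n\le100q$, the family consists of the whole space. Otherwise it contains the two *end spaces*, spanned by the first $100q$ and by the last $100q$ monomials, together with the following spaces.

Put $\delta(x)=\min(x,n-x)$. A *window* is a pair $(h,p)$, where $h\ge q$ is a power of two, $p$ is a multiple of $h$, and $3h\le\delta(p)\le9h$. For each window and each of the $4h$ frequencies $\theta=2\pi j/(4h)$, let

$$\psi_{h,p,\theta}(z)=\sum_x\varphi\Big(\frac{x-p}h\Big)e^{-i\theta x}z^x,\qquad S_{h,p,\theta}=\{g\,\psi_{h,p,\theta}:\deg g\le q\}.$$

The coefficients of these polynomials are supported where $h/2<\delta(x)<12h$, and there are at most 14 windows for each $h$. Thus the windows have bounded overlap and total length $O(n)$.

For $d$ levels, choose integers $q_1,\dots,q_d$. Let $Z_\nu$ run over basis matrices of the spaces

$$S_1\otimes\cdots\otimes S_d\otimes\mathbb C^k,\qquad S_i\in\mathcal S(n_i,q_i).$$

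With $T_n=T_n[P^*P]$, the preconditioner is given by

$$C_n^{-1}=\sum_\nu Z_\nu(Z_\nu^*T_nZ_\nu)^{-1}Z_\nu^*.\tag{3}$$

If the spaces span $\mathbb C^{kN}$, the formula for a least-norm solution gives the usual identity for additive subspace corrections; see Xu [15]:

$$u^*C_nu=\min\Big\{\sum_\nu u_\nu^*T_nu_\nu:\ u=\sum_\nu u_\nu,\ u_\nu\in\operatorname{range}Z_\nu\Big\}.\tag{4}$$

We estimate (4) one variable at a time. The induction needs two kinds of auxiliary variables.

In the *setting $(\beta,\gamma)$*, functions depend on a distinguished variable $z$, on $\beta$ *disc variables* $s$, and on $\gamma$ *circle variables* $w$. They are holomorphic in $s\in\mathbb D^\beta$ and polynomial in $w$, with an arbitrary prescribed degree bound in each $w_i$. All functions that we construct must obey the same degree bounds, and no constant may depend on those bounds.

For an admissible $P(z,s,w)$, let $|Pu(z)|$ denote the norm of $(Pu)(z,\cdot,\cdot)$ in $L^2(\mathbb D^\beta\times\mathbb T^\gamma)$. For a disc $D$, put

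$$\|u\|^2=\int_{\mathbb T}|Pu(z)|^2,\qquad [u]_D^2=\frac1{|D|}\int_D|Pu(z)|^2\,dA(z).$$

The *support* of $u$ is the set of exponents of $z$ that occur in it. For $S\in\mathcal S(n,q)$, we write $u\in S$ if every component of $u$, as a function of $z$, belongs to $S$.

Let $\omega_h(\eta)=1+h\operatorname{dist}(\eta,2\pi\mathbb Z)$. For a fixed smooth $\chi$ of compact support, summation by parts gives

$$\Big|\sum_x\chi(x/h)e^{ix\eta}\Big|\lesssim_Ah\,\omega_h(\eta)^{-A}\qquad\text{for every }A.\tag{5}$$

If $\theta$ runs over $M\ge h$ equally spaced angles, the Cauchy-Schwarz inequality gives

$$\int_{-\pi}^\pi\Big(\sum_\theta\alpha_\theta\,\omega_h(\eta-\theta)^{-2}\Big)^2d\eta\lesssim\frac M{h^2}\sum_\theta\alpha_\theta^2.\tag{6}$$

**Lemma 2.** *In any setting, if $u_S\in S$ for each $S\in\mathcal S(n,q)$, then*

$$\Big\|\sum_Su_S\Big\|^2\lesssim_q\sum_S\|u_S\|^2.$$

**Proof:** Multiplication by $P$ lengthens a support by at most $m$. By bounded overlap, it suffices to consider one window.

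For that window, $Pu_\theta=G_\theta\psi_{h,p,\theta}$ with $\deg_zG_\theta\le q+m$. Since $\varphi\ge0$, we have $|\psi_{h,p,\theta}(e^{i\eta})|\gtrsim h$ when $|\eta-\theta|\le1/(2h)$. Lemma 1 on this arc, together with (5), gives

$$|Pu_\theta(e^{i\eta})|\lesssim_qh^{1/2}\|u_\theta\|\,\omega_h(\eta-\theta)^{-2}.$$

Now use (6) with $M=4h$. $\Box$

The converse estimate is the main task. We prove it together with an interpolation property. Each of the following statements is understood to hold for all $k$, $m$ and all admissible $P$ in the setting $(\beta,\gamma)$.

**I$(\beta,\gamma)$.** *There is a bounded $r\ge1$ with the following property. If $D$ is a disc with centre $a$, and $u$ is holomorphic in $z\in D$ with $[u]_D<\infty$, then there is a $v$ of degree at most $r$ in $z$ such that*

$$v|_{z=a}=u|_{z=a},\qquad[v]_D\lesssim[u]_D.$$

**S$(\beta,\gamma)$.** *There is a bounded $q_0$ with the following property. For $q\ge q_0$, every $u$ supported in $[0,n)$ with $\|u\|<\infty$ can be written as*

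$$u=\sum_{S\in\mathcal S(n,q)}u_S,\qquad u_S\in S,\qquad\sum_S\|u_S\|^2\lesssim_q\|u\|^2.$$

## 3. Interpolation with Holomorphic Parameters.

In this section we prove I$(\beta,0)$. We begin with a local division lemma. Its induction is the classical one based on Weierstrass division; compare Hörmander [11, §7.6]. Pivoting on a largest minor makes the constants independent of $P$.

**Lemma 3.** *Let $P$ be admissible in $l$ variables. Let $u$ be holomorphic in the unit ball, with $|Pu|\le1$. Then on a ball about $0$ of radius $\gtrsim1$,*

$$u=\sum_jh_jg_j.$$

*The number of terms is bounded, the $h_j$ are bounded holomorphic scalar functions, and the $g_j$ are polynomial vectors of bounded degree with $|Pg_j|\lesssim1$ on the unit ball.*

**Proof:** For $l=0$, take $g_1=u$ and $h_1=1$. Let $l\ge1$, and assume, as we may, that $P$ has a bounded number of rows.

Choose the $k$-by-$k$ submatrix $Q$ whose determinant has the largest maximum modulus $M$ on the closed unit ball. Put

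$$\Delta=M^{-1}\det Q,\qquad G=M^{-1}\operatorname{adj}Q.$$

The nonzero entries of $P\operatorname{adj}Q$ are $k$-by-$k$ minors of $P$, up to sign. Hence $|PG|\lesssim1$ on the ball. Also $\Delta u=GQu$.

After a unitary change of variables $t=(t',\tau)$, the polynomial $\Delta(0,\cdot)$ has maximum modulus $1$ on $|\tau|\le1$. Choose $R\in[\frac14,\frac12]$ at distance $\gtrsim1$ from the moduli of its roots. Comparing linear factors gives $|\Delta(0,\tau)|\gtrsim1$ on $|\tau|=R$. Since $\Delta$ has bounded coefficients, this bound persists for $|t'|\le\rho_1$, where $1\lesssim\rho_1\le\frac14$.

For these $t'$, factor $\Delta=\Delta_0\Delta_1$, where $\Delta_0$ is monic in $\tau$ and contains exactly the roots in $|\tau|<R$. Both factors have bounded coefficients that are holomorphic in $t'$. The maximum principle gives $|1/\Delta_1|\lesssim1$ for $|\tau|\le R$.

Weierstrass division gives $Qu=\Delta_0f+f_0$. Here $f_0$ is a polynomial in $\tau$ of degree less than $\deg\Delta_0$, and

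$$f(t',\tau)=\frac1{2\pi i}\int_{|\zeta|=R}\frac{(Qu)(t',\zeta)}{\Delta_0(t',\zeta)(\zeta-\tau)}\,d\zeta$$

is bounded for $|\tau|\le\frac18$. Set

$$u_1=\Delta_1u-Gf=Gf_0/\Delta_0.$$

The first expression is holomorphic in $|\tau|<R$, a disc containing all roots of $\Delta_0$. The second is therefore a polynomial in $\tau$ of bounded degree. Moreover, $Pu_1$ is bounded for $|\tau|\le\frac18$.

Absorb $\tau$ by (2), using this last disc, and apply the induction hypothesis on $|t'|<\rho_1$. We obtain a representation of $u_1$ of the required kind. The bounds on its terms $Pg_j$ extend to the unit ball because the degrees are bounded. Finally, $u=(Gf+u_1)/\Delta_1$. $\Box$

Lemma 3 shrinks the domain in every variable. The next lemma removes the shrinking in the variables $s$. It uses a weighted Cauchy formula, in the spirit of Berndtsson and Passare [2].

**Lemma 4.** *Let $l\ge1$ and $\beta\ge0$, and let $P(t,s)$ be admissible, with $t\in\mathbb C^l$ and $s\in\mathbb C^\beta$. There are a bounded $r$ and a $\rho\gtrsim1$ with the following property. If $u$ is holomorphic on $\mathbb D^{l+\beta}$ and $Pu\in L^2$, then there is a holomorphic $V(a,t,s)$ on $(\rho\mathbb D)^{1+l}\times\mathbb D^\beta$, of degree at most $r$ in $t_1$, such that*

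$$V(t_1,t,s)=u(t,s),\qquad\|PV\|_{L^2}\lesssim\|Pu\|_{L^2}.$$

*Each norm is taken over the domain of its function. Moreover, $V$ can be chosen to depend linearly on $u$.*

**Proof:** Linearity follows from existence, by taking the $V$ that minimizes $\|PV\|_{L^2}$. We prove existence by induction on $\beta$, for all $l$, $k$ and $m$ at once.

For $\beta=0$, the mean value inequality bounds $Pu$ on the ball of radius $\frac12$. Apply Lemma 3 there and take $V(a,t)=\sum_jh_j(a,t_2,\dots,t_l)g_j(t)$.

Suppose now that the lemma holds for $\beta$, and add one more disc variable $\sigma$. We first write $u$ as an integral of terms of bounded degree in $\sigma$, each multiplied by a scalar kernel.

Let $r,\rho$ be the constants for the $l+1$ shrinking variables $(\sigma,t)$, with $\sigma$ first, and put $e=r+m$. Choose discs $D_j$ with centres $c_j\in\mathbb D$ and radii $R_j=(1-|c_j|)/2$. We require that they have bounded overlap and that the concentric discs $\frac\rho4D_j$ cover $\mathbb D$. Take a smooth partition of unity $\chi_j$, with $\chi_j$ supported in $\frac\rho2D_j$ and $|\nabla\chi_j|\lesssim1/R_j$. Define

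$$\alpha_j^2=R_j^{-2}\int_{D_j\times\mathbb D^{l+\beta}}|Pu|^2,\qquad\alpha(a)=\sum_{j:\,a\in D_j}\alpha_j.$$

Then $\|\alpha\|_{L^2(\mathbb D)}\lesssim\|Pu\|_{L^2}$.

We suppress $(t,s)$ and measure values in $L^2((\rho\mathbb D)^l\times\mathbb D^\beta)$. The induction hypothesis on $D_j$ gives $V_j(a,\sigma)$, of degree at most $r$ in $\sigma$, with $V_j(a,a)=u(a)$. By the mean value inequality in $a$ and Lemma 1,

$$|PV_j(a,\sigma)|\lesssim\alpha_j(1+|\sigma-a|/R_j)^e,\qquad a\in\tfrac\rho2D_j.\tag{7}$$

Put $v=\sum_j\chi_j(a)V_j$. Then $v(a,a)=u(a)$. Also, $\bar\partial_av$ vanishes at $\sigma=a$, because $\sum_j\bar\partial\chi_j=0$. Hence

$$g(a,\sigma)=(e+1)v+(1-|a|^2)(1-\bar a\sigma)\frac{\bar\partial_av}{\sigma-a}$$

is a polynomial in $\sigma$ of degree at most $r$. By (7), we have $|Pg|\lesssim\alpha(a)$ on the circle $|\sigma-a|=1-|a|$, and hence inside it. Lemma 1 extends this bound to $\sigma\in D_j$ whenever $a\in D_j$.

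Let $\Gamma=(1-|a|^2)/(1-\bar a\sigma)$. Then $\Gamma=1$ at $a=\sigma$, and $\bar\partial_a\Gamma=(\sigma-a)/(1-\bar a\sigma)^2$. The Cauchy-Pompeiu formula for $a\mapsto\Gamma^{e+1}Pv$ gives

$$Pu(\sigma)=\frac1\pi\int_{\mathbb D}Pg(a,\sigma)\frac{(1-|a|^2)^e}{(1-\bar a\sigma)^{e+2}}\,dA(a).\tag{8}$$

There is no boundary term. For fixed $\sigma$, the term on $|a|=R$ is at most a constant times $(1-R)\int\alpha(Re^{i\theta})\,d\theta$, and this tends to zero along a sequence $R\to1$.

We now interpolate each $g(a,\cdot)$ in $t_1$. Let $D_j$ be the first disc that contains $a$. Absorb $\sigma$ using normalized area on $D_j$, and apply the induction hypothesis with the $l$ shrinking variables $t\in(\rho\mathbb D)^l$. This gives $G(a;a',t,\sigma,s)$, of degree at most $r$ in $\sigma$ and of bounded degree in $t_1$, with $G|_{a'=t_1}=g$. By linearity, $G$ is piecewise continuous in $a$.

Measure values in $L^2$ of the new domain of $(a',t,s)$. The root mean square of $|PG|$ over $\sigma\in D_j$ is $\lesssim\alpha(a)$. Since $|\sigma-a|$ and $1-|a|$ are both at most $|1-\bar a\sigma|$, Lemma 1 yields

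$$|PG(a;\sigma)|\,\frac{(1-|a|^2)^e}{|1-\bar a\sigma|^{e+2}}\lesssim\frac{\alpha(a)}{|1-\bar a\sigma|^2},\qquad a,\sigma\in\mathbb D.$$

The integral operator with kernel $|1-\bar a\sigma|^{-2}$ is bounded on $L^2(\mathbb D,dA)$; see [8, Theorem 1.9]. Thus the integral in (8), with $G$ in place of $g$, converges in $L^2$ and has norm $\lesssim\|Pu\|_{L^2}$. By completeness, it equals $PV$ for a holomorphic $V$ of bounded degree in $t_1$. Setting $a'=t_1$ and using (8) gives $V|_{a'=t_1}=u$. $\Box$

**Corollary 1.** *I$(\beta,0)$ holds for every $\beta$.*

**Proof:** Rescale $D$ to $\mathbb D$, apply Lemma 4 with $l=1$, and take $v=V(0,\cdot,\cdot)$. The bound follows from the mean value inequality in $a$ and Lemma 1. $\Box$

## 4. Splitting in One Level.

Throughout this section we assume I$(\beta,\gamma)$. All functions are polynomials or Laurent polynomials in $z$ of finite norm. We first show that a function can be cut at any sufficiently large distance $h$ from the edge of its support, at a cost independent of the length of the support.

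**Lemma 5.** *There are bounded $h_0\ge m$ and $K>1$ with the following property. If $u$ is supported in $[0,\infty)$ and $h\ge h_0$ is an integer, then $u=u'+u''$, where $u'$ is supported in $[0,2h)$, $u''$ is supported in $[h,\infty)$, and*

$$\|u'\|,\ \|u''\|\le K\|u\|.$$

*The same holds after translating or reflecting the supports.*

**Proof:** Take $h_0=2r+m$ and an integer $M>\deg_zu+h$. For $\theta=2\pi j/M$, let $D_\theta$ be the disc with centre $a_\theta=e^{-1/h+i\theta}$ and radius $1/(4h)$. Put $\alpha_\theta=[u]_{D_\theta}$.

The discs lie in an annulus of width $O(1/h)$ inside $\mathbb D$, and they have overlap $O(M/h)$. By Parseval's identity,

$$M^{-1}\sum_\theta\alpha_\theta^2\lesssim\|u\|^2.$$

Let $v_\theta=\sum_{i=0}^rv_{\theta,i}z^i$ be the interpolant on $D_\theta$ given by I$(\beta,\gamma)$, and set

$$U(z)=\frac1M\sum_\theta v_\theta(z)\sum_x\varphi(x/h)(z/a_\theta)^x.$$

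Lemma 1 and (5), with $\chi(t)=\varphi(t)e^t$, give

$$|PU(e^{i\eta})|\lesssim\frac hM\sum_\theta\alpha_\theta\,\omega_h(\eta-\theta)^{-2}.$$

Hence $\|U\|\lesssim\|u\|$ by (6).

For $r-h\le y\le h$, all the values $\varphi((y-i)/h)$, $0\le i\le r$, equal $1$. The coefficient of $z^y$ in $U$ is therefore

$$\frac1M\sum_\theta\sum_iv_{\theta,i}a_\theta^{i-y}=\frac1M\sum_\theta u(a_\theta)a_\theta^{-y}=u_y.$$

In particular, it vanishes for $r-h\le y<0$.

Let $u'$ be the part of $U$ with nonnegative exponents. Since $h\ge r+m$, the function $P(U-u')$ has only negative exponents. Thus $\|u'\|\le\|U\|$. Also, $u'$ is supported in $[0,2h)$ and agrees with $u$ on $[0,h]$. Take $u''=u-u'$.

Translation preserves the norm. For reflection, replace $P$ by the admissible polynomial $z^mP(1/z,s,w)$. $\Box$

Cutting separately at each dyadic distance would lose a factor $\log n$. The next lemma avoids this by a form of the hole-filling argument of Widman [14].

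**Lemma 6.** *Let $2^{j_0}\ge h_0$, and let $u$ be supported in $[0,n')$. Then $u=\sum_{j\ge j_0}u_j$, with all terms supported in $[0,n')$ and*

$$\sum_j\|u_j\|^2\lesssim\|u\|^2.$$

*The term $u_{j_0}$ is supported in $[0,2^{j_0+1})$. For $j>j_0$, the term $u_j$ is supported in $[2^{j-1},2^{j+1})$.*

**Proof:** Work in the Hilbert space of functions supported in $[0,n')$. Let $V_j$ and $W_j$ be the closed subspaces supported in $[0,2^j)$ and $[2^j,\infty)$, respectively.

For $j\ge j_0$, we have $V_j\perp W_{j+1}$, since $2^j\ge m$. By Lemma 5, every $y$ is the sum of elements of $V_{j+1}$ and $W_j$ with norms at most $K\|y\|$. This is trivial when $2^{j+1}\ge n'$.

Write $e_j(f)=\operatorname{dist}(f,W_j)$. Suppose that $f\perp V_{j+1}$, and let $y$ be the component of $f$ orthogonal to $W_{j+2}$. Then $y\perp V_{j+1}$. Splitting $y=y'+y''$ as above gives $\|y\|^2=\langle y,y''\rangle$. The projection of $y$ onto $W_j$ therefore has norm at least $\|y\|/K$. Consequently,

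$$e_j(f)=e_j(y)\le(1-K^{-2})^{1/2}\|y\|=(1-K^{-2})^{1/2}e_{j+2}(f).$$

Put $\vartheta=(1-K^{-2})^{1/4}<1$. Iteration gives

$$e_j(f)\lesssim\vartheta^{i-j}\|f\|\qquad\text{if }f\perp V_i\text{ and }j_0\le j\le i.\tag{9}$$

Decompose $u=\sum_{i\ge j_0}f_i$ orthogonally, with $f_{j_0}\in V_{j_0+1}$ and $f_i\in V_{i+1}\ominus V_i$ for $i>j_0$. The sum is finite.

For $j_0\le j<i$, split the component of $f_i$ orthogonal to $W_j$. By (9), this gives $f_{i,j}\in V_{j+1}$ with

$$f_i-f_{i,j}\in W_j,\qquad\|f_{i,j}\|\lesssim\vartheta^{i-j}\|f_i\|.$$

Put $f_{i,i}=f_i$ and $f_{i,j_0-1}=0$, and define

$$u_j=\sum_{i\ge j}(f_{i,j}-f_{i,j-1}).$$

These functions sum to $u$. Each lies in $V_{j+1}$, and also in $W_{j-1}$ if $j>j_0$. Finally, $\|u_j\|\lesssim\sum_{i\ge j}\vartheta^{i-j}\|f_i\|$, so Young's inequality proves the bound. $\Box$

Next we approximate a function of short support by elements of the spaces belonging to one window.

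**Lemma 7.** *Let $L\ge1$ be an integer and $q\ge r+L$. Let $(h,p)$ be a window. Suppose that $u$ is supported in $[x_0,x_0+\ell)$, where $x_0$ and $\ell$ are integers, $2\le\ell\le h$, and $|x_0-p|\le h/2$. Then there are $u_\theta\in S_{h,p,\theta}$ such that*

$$\sum_\theta\|u_\theta\|^2\lesssim_L\|u\|^2,\qquad\Big\|u-\sum_\theta u_\theta\Big\|\lesssim_L(\ell/h)^L\|u\|.$$

**Proof:** Put $f=z^{-x_0}u$. For each of the $4h$ frequencies, let $D_\theta$ be the disc with centre $e^{i\theta}$ and radius $1/\ell$, and put $\alpha_\theta=[f]_{D_\theta}$. These discs have overlap $O(h/\ell)$, and $\deg_zPf<\ell+m$. Parseval's identity on the circles of radius between $1-1/\ell$ and $1+1/\ell$ gives

$$h^{-1}\sum_\theta\alpha_\theta^2\lesssim\|u\|^2.\tag{10}$$

Let $\tau=\ell(z-e^{i\theta})$. By I$(\beta,\gamma)$, we can write $f=v+\tau f_1$ with $\deg_zv\le r$. Both $[v]_{D_\theta}$ and $[f_1]_{D_\theta}$ are $\lesssim\alpha_\theta$, because $\|G\|\le\sqrt2\|\tau G\|$ in $L^2(\mathbb D)$ for holomorphic $G$. After $L$ such steps,

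$$f=v_\theta+\tau^Lf_L,\qquad\deg_zv_\theta\le r+L,\qquad[v_\theta]_{D_\theta}+[f_L]_{D_\theta}\lesssim_L\alpha_\theta.$$

Put $e=r+L+m$. For $|\tau|\le\frac12$, we have $|P(f-v_\theta)(z)|\lesssim_L\alpha_\theta|\tau|^L$. For $|\tau|>\frac12$, Lemma 1 gives $|Pv_\theta(z)|\lesssim_L\alpha_\theta|\tau|^e$. Hence, at every $z=e^{i\eta}$,

$$|P(f-v_\theta)(z)|\lesssim_L(\ell/h)^L\big(\alpha_\theta+|Pf(z)|\big)\,\omega_h(\eta-\theta)^e.\tag{11}$$

Set $\Psi_\theta=e^{i\theta x_0}\psi_{h,p,\theta}/(4h)$. Discrete orthogonality gives $\sum_\theta\Psi_\theta=z^{x_0}$. Take $u_\theta=v_\theta\Psi_\theta$, so that

$$u-\sum_\theta u_\theta=\sum_\theta(f-v_\theta)\Psi_\theta.$$

The error estimate follows from (11), (5), (6) and (10). Lemma 1 and (5) also give $\|u_\theta\|^2\lesssim_L\alpha_\theta^2/h$, which proves the other estimate. $\Box$

**Theorem 1.** *I$(\beta,\gamma)$ implies S$(\beta,\gamma)$.*

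**Proof:** Put $\ell_0=\max(16,3h_0)$. Apply Lemma 5 with $h=\lceil\ell/3\rceil$ to a function supported in an interval of length $\ell\ge\ell_0$. It splits the function into two pieces, supported in subintervals of length at most $3\ell/4$.

By repeating this cut, we obtain a bounded exponent $b$ with the following property. Suppose that $\varepsilon\le1/64$ and $\varepsilon2^j\ge\ell_0$. Then any $y$ supported in an interval of length at most $2^{j+1}$ splits into pieces supported in subintervals of length at most $\varepsilon2^j$, and

$$\text{the sum of the norms of the pieces is at most }\varepsilon^{-b}\|y\|.\tag{12}$$

Fix an integer $L\ge b+1$. Below we choose a small $\varepsilon$, a negative power of two, independently of $q$. We then take $q_0=r+L+\ell_0/\varepsilon$.

Let $q\ge q_0$. The case $n\le100q$ is trivial, so assume $n>100q$. Cut $u$ once as above. Apply Lemma 6 to the left piece and its reflected form to the right piece, with $24q\le2^{j_0}<48q$. The two terms with index $j_0$ belong to the end spaces. Every other term $u_j$, from either side, is supported where

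$$2^j/6\le\delta(x)\le2^{j+1},\qquad 2^j\ge48q.$$

The squares of the norms of all these terms sum to $\lesssim\|u\|^2$.

Split each such $u_j$ by (12). For a nonzero piece whose support begins at $x_0$, choose the power of two $h$ with $4h\le\delta(x_0)<8h$. Let $p$ be a multiple of $h$ nearest to $x_0$. Then $h>2^j/48\ge q$, the pair $(h,p)$ is a window, and Lemma 7 applies with $\ell=\varepsilon2^j$.

Adding the contributions of the pieces, we get

$$u_j=\sum_Su_{j,S}+t_j,\qquad\Big(\sum_S\|u_{j,S}\|^2\Big)^{1/2}\lesssim\varepsilon^{-b}\|u_j\|,\qquad\|t_j\|\lesssim\varepsilon^{L-b}\|u_j\|.$$

All these terms are supported where $2^j/96<\delta(x)<6\cdot2^j$. Hence each space $S$ occurs for boundedly many $j$, and the functions $Pt_j$ have bounded overlap. Therefore

$$u=\sum_Su_S+t,\qquad\sum_S\|u_S\|^2\lesssim\varepsilon^{-2b}\|u\|^2,\qquad\|t\|\lesssim\varepsilon\|u\|.$$

The constants do not depend on $\varepsilon$ or $q$. Choose $\varepsilon$ so that $\|t\|\le\frac12\|u\|$.

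The remainder $t$ is supported in $[0,n)$, so the construction can be repeated on it. Summing the resulting geometric series in each closed subspace proves S$(\beta,\gamma)$. $\Box$

## 5. Systems with Several Levels.

It remains to convert disc variables into circle variables. We do this by exchanging the roles of two variables.

**Theorem 2.** *I$(\beta,\gamma)$ and S$(\beta,\gamma)$ hold for all $\beta,\gamma\ge0$.*

**Proof:** We use induction on $\gamma$, for all $\beta$ at once. Corollary 1 gives I$(\beta,0)$. By Theorem 1, it suffices to deduce I$(\beta,\gamma+1)$ from S$(\beta+1,\gamma)$ and I$(\beta,\gamma)$.

Rescale $D$ to $\mathbb D$. Let $u$ be given in the setting $(\beta,\gamma+1)$, with degree bound $\deg_{w_1}u<n_1$. Regard $w_1$ as the distinguished variable and $z$ as an additional disc variable. The norm $\|u\|$ in this new setting is, up to normalization, the original $[u]_{\mathbb D}$. Thus S$(\beta+1,\gamma)$ gives, for a bounded $q$,

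$$u=\sum_{S\in\mathcal S(n_1,q)}u_S,\qquad\sum_S[u_S]_{\mathbb D}^2\lesssim[u]_{\mathbb D}^2,$$

where $u_S\in S$ as a function of $w_1$.

Each $S$ has dimension at most $100q$. Absorbing $w_1$ by (2) turns $u_S$ into a function in the setting $(\beta,\gamma)$, with at most $100qk$ components. By I$(\beta,\gamma)$, there is a $v_S$ of bounded degree in $z$, belonging to $S$ as a function of $w_1$, such that

$$v_S|_{z=0}=u_S|_{z=0},\qquad[v_S]_{\mathbb D}\lesssim[u_S]_{\mathbb D}.$$

Put $v=\sum_Sv_S$. This function has bounded degree in $z$, obeys all the prescribed degree bounds, and agrees with $u$ at $z=0$. Lemma 2, in the variable $w_1$, gives

$$[v]_{\mathbb D}^2\lesssim\sum_S[v_S]_{\mathbb D}^2\lesssim[u]_{\mathbb D}^2.\qquad\Box$$

We can now prove the main theorem.

**Theorem 3.** *For all $d,k,m$, there are integers $q_1,\dots,q_d$ and constants $c_1,c_2>0$ with the following property. For every admissible $P$ in $d$ variables and every $n=(n_1,\dots,n_d)$, the preconditioner (3) satisfies*

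$$c_1\,u^*C_nu\le u^*T_n[P^*P]u\le c_2\,u^*C_nu\qquad\text{for all }u.$$

*In particular, $\kappa(C_n^{-1}T_n[P^*P])\le c_2/c_1$, independently of $n$ and $P$.*

**Proof:** Choose $q_1$ as in S$(0,d-1)$. By this statement and Lemma 2, the energy (1) of $u$ is comparable to the least sum of energies over splittings with respect to $\mathcal S(n_1,q_1)$.

By (2), the energy on each of these subspaces is of the same kind, with $d-1$ levels and block size at most $100q_1k$. Choose $q_2$ large enough for S$(0,d-2)$ and all these block sizes, and continue. After $d$ steps, the energy of $u$ is comparable to the right side of (4). All the choices and constants depend only on $d,k,m$. $\Box$

## 6. Conditioning of the Original Matrices.

We next determine how much the preconditioner gains. In this section $F$ need not be a sum of squares. For $f\ge0$ on $\mathbb T^d$, define

$$f^{\sharp}(z)=\max\{f(w):w\in\mathbb T^d,\ |w_i-z_i|\le1/n_i\text{ for all }i\}.$$

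The following formula is a discrete counterpart of the comparisons of polynomials and of minors used for differential operators by Hörmander [10] and Fuglede [7].

**Theorem 4.** *Let $F\ge0$ be a $k$-by-$k$ trigonometric polynomial of degree at most $m$ in each variable. Put $f=\det F$ and $g=\operatorname{tr}\operatorname{adj}F$, with $g=1$ if $k=1$. If $f\not\equiv0$ and all $n_i\ge8km$, then*

$$\lambda_{\min}(T_n[F])\asymp\min_{z\in\mathbb T^d}\frac{f^\sharp(z)}{g^\sharp(z)},$$

*with constants depending only on $d,k,m$.*

**Proof:** Fix $z\in\mathbb T^d$ and put $\zeta_i=(1-1/n_i)z_i$. Let $E$ be the mean over $\mathbb T^d$ with respect to the product Poisson kernel at $\zeta$. We claim that

$$E\log f=\log f^\sharp(z)+O(1),\tag{13}$$

and likewise for $g$.

Lemma 1, applied in each variable, gives

$$f(w)\lesssim f^\sharp(z)\prod_i(1+n_i|w_i-z_i|)^{2km}.\tag{14}$$

The logarithm of the product has bounded mean. This proves the upper bound in (13).

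For the lower bound, consider one variable. On the circle, $f$ is the modulus of a polynomial of bounded degree with no zeros in $\mathbb D$. The Poisson mean of $\log f$ is the logarithm of that modulus at $\zeta$. Every root $a$ satisfies $|\zeta-a|\ge|w-a|/3$ when $|w-z|\le1/n$. Thus $E\log f\ge\log f(w)-O(1)$. Repeating this in each variable proves (13).

Since $g/f=\operatorname{tr}F^{-1}$, we have $F\ge(f/g)I$ almost everywhere. By subharmonicity, (13) and Jensen's inequality,

$$|u(\zeta)|^2\frac{f^\sharp(z)}{g^\sharp(z)}\lesssim\exp E\log(|u|^2f/g)\le E(u^*Fu).$$

Integrate over $z$. The right side gives (1), while $\int|u(\zeta)|^2\ge e^{-2d}u^*u$. This proves the lower bound for $\lambda_{\min}$.

For the upper bound, put $h_i=\lfloor n_i/4\rfloor$ and

$$\psi(w)=\prod_i\sum_x\varphi(x/h_i)(w_i/z_i)^x.$$

After multiplication by a monomial, the columns $u^{(j)}$ of $\psi\operatorname{adj}F$ are supported in the box. Pointwise on the torus,

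$$\sum_ju^{(j)*}Fu^{(j)}=fg|\psi|^2,\qquad\sum_j|u^{(j)}|^2\ge k^{-1}g^2|\psi|^2.$$

By (5) and (14), the first expression has integral $\lesssim f^\sharp(z)g^\sharp(z)\prod h_i$. By Lemma 1 on the arcs of half-length $1/(2h_i)$, the second has integral $\gtrsim g^\sharp(z)^2\prod h_i$. Some column therefore has Rayleigh quotient $\lesssim f^\sharp(z)/g^\sharp(z)$. $\Box$

**Corollary 2.** *For each such $F$, there is a rational $\tau\ge0$ such that, on cubes of side $n$, the ratio $\kappa(T_n[F])/n^\tau$ lies between positive constants depending on $F$.*

**Proof:** The minimum in Theorem 4 is a positive, bounded, semialgebraic function of $1/n$. Near zero, a positive semialgebraic function of one variable is asymptotic to a constant times a rational power; see [3]. Also, $\lambda_{\max}(T_n[F])$ lies between $\|\int F\|$ and $\max\|F\|$. $\Box$

## 7. Operation Count and Storage.

Fix $d,k,m$. We count exact arithmetic operations, and regard values of $\varphi$ and roots of unity as available.

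In one level, use the basis $z^j\psi_{h,p,\theta}$, $0\le j\le q$, of $S_{h,p,\theta}$. The inner products of a vector with all the basis vectors of one window require $q+1$ Fast Fourier Transforms of length $4h$. Summing over the windows, we obtain $O(n)$ numbers in $O(n\log n)$ operations. Applying this transform in each level computes all the products $Z_\nu^*y$ in $O(N\log N)$ operations. The adjoint transform has the same cost.

There are $O(N)$ matrices $Z_\nu^*T_nZ_\nu$, each of bounded order. Each is a sum of boundedly many Kronecker products of one-level Gram matrices with Fourier coefficients of $F$. For a window, these Gram matrices depend only on phase factors and on its autocorrelations at lags at most $q_i+m$. Hence all the small matrices can be formed, factored and stored in $O(N)$ operations and locations.

One application of (3) therefore costs $O(N\log N)$. Theorem 3 and the standard conjugate gradient estimate give the following result.

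**Corollary 3.** *Let $P$ be admissible and $0<\epsilon\le\frac12$. Starting from zero, the conjugate gradient method preconditioned by (3) solves $T_n[P^*P]x=b$ to relative energy error $\epsilon$ in $O(\log(1/\epsilon))$ iterations. It uses $O(N\log N\log(1/\epsilon))$ exact arithmetic operations and $O(N)$ storage. The constants depend only on $d,k,m$.*

## 8. Dense Matrices and Concluding Remarks.

Chan's comparison now extends the method to dense matrices. Suppose that $P$ is admissible and

$$b_1P^*P\le F\le b_2P^*P\quad\text{almost everywhere},\qquad b_1>0.\tag{15}$$

By (1), the preconditioner built from $P$ satisfies $\kappa(C_n^{-1}T_n[F])\le b_2c_2/(b_1c_1)$. Products with $T_n[F]$ cost $O(N\log N)$ by circulant embedding, so the operation count keeps the same order. For $d=k=1$, the functions treated in [5] satisfy (15).

More generally, (15) holds for $F=Q^*Q$ whenever $Q$ is continuous, has full column rank except at finitely many points $z^{(j)}$, and near each of these points is of class $C^l$ with $\sigma_{\min}(Q(z))\ge c|z-z^{(j)}|^l$, $c>0$. To see this, choose a trigonometric polynomial $Q_0$ whose derivatives of order less than $l$ agree with those of $Q$ at these points. Put $a(z)=\prod_j|z-z^{(j)}|^{2l}$, which is a sum of squared moduli of polynomials. Then $\|Q-Q_0\|^2\le Ca$ and $aI\le CF$. Thus $F$ is comparable to the sum of squares $Q_0^*Q_0+aI$.

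Three limitations should be kept in mind.

1. Theorem 3 requires a sum of squares. This is automatic for nonnegative matrix trigonometric polynomials when $d=1$, but not for general $d$. Our proof uses the holomorphic factor $P$, and gives no solver for functions that fail (15).
2. The integers $q_i$ and the constants produced by the induction are very large. We have not determined their smallest possible values, and we report no numerical experiments.
3. The operation count is for exact arithmetic. Neighbouring shifts of a wide window are nearly dependent, so a floating-point implementation would need better conditioned bases for the same spaces.
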